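# Finite Weight Averaging at the Edge of Stability: A Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight averaging is usually motivated by an optimizer that bounces around a minimum. For gradient descent on a convex $\beta$-smooth loss, persistent bouncing begins at the learning rate $2/\beta$, where the last iterate can fail to converge. We ask how much accuracy finitely many checkpoints recover. We determine, up to absolute constants, the worst-case error of the mean of $k$ checkpoints taken $d$ steps apart. This covers Finite Weight Averaging (FWA) and LAtest Weight Averaging (LAWA). After $T$ steps at learning rate $2/\beta$, the mean of the last two iterates has error $\Theta(T^{-2/3})$. Longer windows do not improve this order until $k$ reaches $T^{1/3}$, after which the error is $\Theta((kT)^{-1/2})$. An even interval $d$ destroys convergence, whereas the best odd interval gives $\Theta(k^{-1/3}T^{-2/3})$ for even $k$. The same formulas hold for bounded runs at learning rate $(2+\varepsilon)/\beta$, with $T$ replaced by $\min\{T,1/\varepsilon\}$. No fixed number of checkpoints at prescribed times can beat the exponent $2/3$, even with signed weights chosen with full knowledge of the loss.

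**Keywords:** Finite weight averaging, Edge of stability, Worst-case convergence.

## 1 Introduction

Averaging the weights along a training run is a classical way to suppress fluctuations (Polyak and Juditsky, 1992; Izmailov et al., 2018). LAWA keeps only a few recent checkpoints (Kaddour, 2022), and its reported gains are largest with high learning rates and well-separated checkpoints (Sanyal et al., 2023).

P. Wang et al. (2024) analyze such schemes under the name FWA. Their stability theorem for convex $\beta$-smooth losses admits learning rates up to and including $2/\beta$, and they set larger rates aside because the iterates may oscillate. Their convergence theorems use a decaying rate. Yet oscillation is what averaging is meant to remove, which suggests a question:

> *When the learning rate is so large that gradient descent oscillates forever, how accurate is the average of finitely many checkpoints?*

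The standard telescoping argument bounds the error of the mean of the last $k$ iterates by $O(1/k)$ at learning rate $2/\beta$. For fixed $k$, this does not even give convergence. On quadratics, two iterates already achieve $O(1/T)$. Table 1 shows that the answer for general convex losses lies strictly between the two.

**Table 1.** Worst-case error at learning rate $2/\beta$, in units of $\beta\|w_0-w^\star\|^2$. In the FWA and LAWA rows, $k$ is even.

| Output | Error | Reference |
|---|---|---|
| Last iterate | $\Theta(1)$ | classical |
| Mean of the last two iterates | $\Theta(T^{-2/3})$ | Theorem 5 |
| FWA, last $k$ iterates | $\Theta(\min\{T^{-2/3},(kT)^{-1/2}\})$ | Theorem 5 |
| LAWA, even interval | $\Theta(1)$ | Theorem 5 |
| LAWA, best interval | $\Theta(k^{-1/3}T^{-2/3})$ | Corollary 6 |
| Any weights on any $k\le\sqrt T$ prescribed checkpoints | $\Omega((kT)^{-2/3})$ | Theorem 8 |

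There are two difficulties. For the upper bound, the gradients need not tend to zero, so the usual descent arguments do not apply. For the lower bound, the update is non-expansive. Any rapid motion at the end of the run must therefore have been present from the start.

We handle the first difficulty by proving that iterates of equal parity move at most diffusively: their squared distance is at most proportional to their time difference divided by $T$. For the second, we construct a run that diffuses at this speed throughout. In its final steps it uses the energy of one large oscillation to carry its center uphill.

### 1.1 Contributions

- We give one formula, with matching upper and lower bounds, for the error of FWA and LAWA at all learning rates in $[2/\beta,3/\beta]$ (Theorem 5).
- We find the best checkpoint interval. It can beat consecutive averaging by a polynomial factor (Corollary 6).
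- We prove lower bounds on the whole affine hull of the checkpoints, so they also cover trained weights and extrapolation (Theorem 8).
- We obtain the tight last-iterate rate $\Theta(T^{-1/2})$ for the proximal point method with relaxation parameter 2 (Corollary 9).

## 2 Related Work

**Averaging algorithms.** For non-smooth convex losses and steps $c/\sqrt t$, suffix averages were analyzed by Shamir and Zhang (2013), with matching lower bounds by Harvey et al. (2019). In that setting, P. Wang et al. (2024) give a bound for LAWA that worsens with the interval. For smooth losses, Luner and Grimmer (2024) show that averaging cannot improve on the last iterate for a fixed rate below $2/\beta$ and large $T$. Growing averages of non-expansive iterations converge by Baillon's (1975) ergodic theorem, and Gu and Yang (2019) study ergodic rates for relaxed proximal methods. We know of no earlier rate for a fixed window at or above $2/\beta$ on general smooth convex losses.

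**Last iteration.** For $0<\alpha\beta<2$ and initial distance $D$, the exact worst-case error of gradient descent is
$$\tfrac12\beta D^2\max\{(2T\alpha\beta+1)^{-1},(1-\alpha\beta)^{2T}\}.$$
This was conjectured by Drori and Teboulle (2014) and proved by Kim (2024). It loses all decay at $\alpha\beta=2$. B. Wang et al. (2024) prove tight $O(1/T)$ bounds for the proximal point method with constant relaxation at most $\sqrt2$.

Our proofs borrow three ideas. Comparing with earlier iterates comes from Shamir and Zhang (2013). Distance estimates linear in the time lag, and hard instances with one new coordinate per step, appear in the non-smooth analysis of Harvey et al. (2019). Building a smooth loss from finitely many data is the interpolation method of Taylor et al. (2017).

**Edge of stability.** Neural networks often train with curvature close to $2/\alpha$ (Cohen et al., 2021). Damian et al. (2023) and Cohen et al. (2025) describe how oscillation then moves the averaged trajectory. Their analyses use local expansions. Ours is a global worst-case analysis under convexity.

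## 3 Problem Setup

Let $F$ be a training loss on a Euclidean space of arbitrary finite dimension.

**Assumption 1 (Convex and $\beta$-smooth).** $F$ is convex, $\nabla F$ is $\beta$-Lipschitz, and $F$ has a minimizer $w^\star$.

**Assumption 2 (Bounded run).** The iterates satisfy $\|w_t-w^\star\|\le D$ for $0\le t\le T$.

### 3.1 GD, FWA, and LAWA

**GD.** We study
$$w_{t+1}=w_t-\alpha\nabla F(w_t),\qquad \alpha=\frac{2+\varepsilon}{\beta},\qquad 0\le\varepsilon\le1 .$$
Put $q=1+\varepsilon$ and $\tau=\min\{T,1/\varepsilon\}$, with $\tau=T$ when $\varepsilon=0$.

For $\varepsilon=0$, Assumption 2 only says that $\|w_0-w^\star\|\le D$, by Lemma 1 below. For $\varepsilon>0$ it excludes divergence. It holds with $D$ independent of $T$ whenever $F$ is $L$-Lipschitz with bounded sublevel sets. Indeed, steps have length at most $\alpha L$, and the distance to $w^\star$ can grow only when $F(w_t)-F(w^\star)<\alpha L^2/2$.

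**FWA and LAWA.** The mean of $k$ checkpoints with interval $d$ is
$$\bar w_T^{k,d}=\frac1k\sum_{i=0}^{k-1}w_{T-id}.$$
The case $d=1$ is uniform FWA, and $d>1$ is LAWA. Its worst-case error is
$$\mathcal E(k,d)=\sup\frac{F(\bar w_T^{k,d})-F(w^\star)}{\beta D^2},$$
where the supremum is over all losses and runs satisfying Assumptions 1 and 2. The symbols $\lesssim,\gtrsim,\asymp$ hide only absolute constants.

### 3.2 Expansion and Interpolation Properties

We may replace $F$ by $y\mapsto (F(w^\star+Dy)-F(w^\star))/(\beta D^2)$. In lemmas, propositions and proofs we therefore take $\beta=1$, $w^\star=0$ and $F(0)=0$, so that $\alpha=1+q\in[2,3]$. For upper bounds we take $D=1$. For lower bounds, any absolute constant $D$ suffices.

Define
$$g_t=\nabla F(w_t),\qquad m_t=w_t-g_t,\qquad h_t=F(w_t)-\tfrac12\|g_t\|^2 .$$
We add an index $\star$ with $w_\star=g_\star=m_\star=0$ and $h_\star=0$. The update is equivalent to
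$$m_{t+1}+g_{t+1}=m_t-qg_t. \tag{1}$$

**Lemma 1.** *For all indices $t,r$, including $\star$,*
$$h_t-h_r\le\langle g_t,m_t-m_r\rangle . \tag{2}$$
*In particular, $h_t\ge0$. Moreover, the map $w\mapsto w-\alpha\nabla F(w)$ is $q$-Lipschitz.*

The converse below is a form of the interpolation theorem of Taylor et al. (2017).

**Lemma 2.** *Suppose finitely many triples $(g_t,m_t,h_t)$, including the zero triple $\star$, satisfy (2). Let $\ell$ be an affine function with gradient $u$ such that $\ell(m_t)\le h_t$ for all indices. Then there is a convex 1-smooth $F$ with*
$$\min F=F(0)=0,\qquad \nabla F(m_t+g_t)=g_t,\qquad F\ge\ell-\tfrac12\|u\|^2 .$$

Both lemmas are proved in Appendix A.

## 4 Convergence Analysis

The key estimate controls iterates of equal parity.

**Proposition 3.** *Under Assumptions 1 and 2, for even $j\ge0$ and $T/4\le t\le T-j$,*
$$\|w_{t+j}-w_t\|^2\le 30j/\tau .$$

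Non-expansiveness alone cannot give this bound, as a rotation by a right angle shows. The proof uses the function values in (2).

**Proposition 4.** *Under Assumptions 1 and 2, for even $J$ with $2\le J\le T/2$ and every point $y$,*
$$F(y)\le\frac{3}{\sqrt{J\tau}}+\frac8\tau+\|y-\bar w_T^{J,1}\|^2 .$$

To state the main result, write
$$\Phi(K)=\min\{\tau^{-2/3},(K\tau)^{-1/2}\}.$$

**Theorem 5.** *Let $0\le\varepsilon\le1$, and let $k,d$ be positive integers with $kd\le T/2$. If $d$ is even, then $\mathcal E(k,d)\asymp1$. If $d$ is odd, then*
$$\mathcal E(k,d)\asymp\min\left\{1,\ \frac{\mathbf 1\{k\text{ odd}\}}{k^2}+\frac d\tau+\Phi(kd)\right\}.$$

The two propositions and the upper bound are proved in Appendix B. The lower bound is proved in Appendix C.

**Remark (The exponent).** The mean of the last two iterates is within squared distance $O(J/\tau)$ of $\bar w_T^{J,1}$. Proposition 4 then gives error $O((J\tau)^{-1/2}+J/\tau)$, which is smallest at $J\asymp\tau^{1/3}$. Thus two checkpoints inherit the accuracy of a much longer window.

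Quadratic losses do not show this exponent. At $\varepsilon=0$, an eigenvalue $\lambda\in[0,1]$ contributes the factor $\frac\lambda2(1-\lambda)^2(1-2\lambda)^{2(T-1)}\le 1/(8T)$ to the two-point error.

**Remark (Beyond the edge).** Fix $\varepsilon>0$ and let $T\ge1/\varepsilon$. The last iterate has worst-case error $\Theta(1)$, and the mean of the last two has error $\Theta(\varepsilon^{2/3})$. For even $k$, FWA has error
$$\Theta\big(\varepsilon+\min\{\varepsilon^{2/3},\sqrt{\varepsilon/k}\}\big).$$
A window of order $1/\varepsilon$ is necessary and sufficient to reach the floor $\Theta(\varepsilon)$.

**Corollary 6.** *For even $k\le\tau/3$,*
$$\min_{d:\,kd\le T/2}\mathcal E(k,d)\asymp k^{-1/3}\tau^{-2/3}.$$
*This order is attained by the largest odd $d\le(\tau/k)^{1/3}$.*

**Remark.** At $\varepsilon=0$ and $k\asymp T^{1/3}$, consecutive checkpoints give $T^{-2/3}$, while well-spaced ones give $T^{-7/9}$. A longer interval covers more of the run, but it can also resonate with a slow rotation of the iterates. The term $d/\tau$ is the cost of that resonance.

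## 5 Lower Bounds for Arbitrary Weights

The next proposition turns a prescribed profile $\psi$ of loss values into a run of gradient descent. Let $\eta=e^{-4}/4$.

**Proposition 7.** *Let $N$ be an integer with $1\le N\le4\tau$. Let $\psi_0=0$ and $\psi_1,\dots,\psi_N\ge0$ satisfy*
$$\Sigma:=\sum_t\psi_t\le\eta,\qquad \Sigma\cdot\max_t\psi_t\le1/\tau. \tag{3}$$
*Put $V=\frac\tau8\sum_{i=0}^{N-1}(\psi_{i+1}-\psi_i)^2$. Then there exist a convex 1-smooth $F$ with $\min F=F(0)=0$, a run $x_{N-T},\dots,x_N$ of GD with $\|x_t\|\lesssim1$, and a linear function $\ell$, such that $F\ge\ell-V$ and*
$$\ell(x_t)=\frac{\psi_t}2+\frac12\sum_{i=t}^{N-1}(-q)^{t-i-1}(\psi_{i+1}-\psi_i) \tag{4}$$
*for all indices $t\ge0$ of the run.*

**Theorem 8.**

*(a) Let $0\le\varepsilon\le1$ and let $1\le K\le\tau$ be an integer. There is an instance satisfying Assumptions 1 and 2 on which every affine combination $y$ of the last $K$ iterates has*
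$$F(y)-F(w^\star)\gtrsim\beta D^2\,\Phi(K).$$

*(b) Let $\varepsilon=0$, and let $S\subseteq\{0,\dots,T\}$ have $k$ elements, where $1\le k\le\sqrt T$. There is an instance satisfying Assumptions 1 and 2 on which every affine combination $y$ of $\{w_t:t\in S\}$ has*
$$F(y)-F(w^\star)\gtrsim\beta D^2(kT)^{-2/3}.$$

**Remark.** The weights may be negative and may depend on $F$. By (a), uniform weights on the last $K$ iterates are optimal up to a constant for even $K\le\min\{\tau,T/2\}$. By (b), reaching the rate $1/T$ requires $\Omega(\sqrt T)$ prescribed checkpoints, wherever they are placed.

The same arguments settle a last-iterate question.

**Corollary 9.** *Let $h$ be a closed proper convex function with minimizer $w^\star$, let $\lambda>0$, and iterate*
$$m_t=\operatorname{prox}_{\lambda h}(w_t),\qquad w_{t+1}=2m_t-w_t .$$
*For $T\ge1$, the worst-case value of $h(m_T)-h(w^\star)$ subject to $\|w_0-w^\star\|\le D$ is $\Theta(D^2/(\lambda\sqrt T))$.*

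Proposition 7 and Theorem 8 are proved in Appendix C, and both corollaries in Appendix D.

## 6 Conclusions

At the learning rate where gradient descent stops converging, averaging two checkpoints restores convergence at the rate $T^{-2/3}$. No fixed number of prescribed checkpoints gives a better exponent. Theorem 5 describes how this rate changes with the window, the interval, and the excess of the learning rate over $2/\beta$.

**Limitation.** The upper bounds assume exact gradients. The lower bounds also apply to SGD, by taking all sample losses equal. The instances of Proposition 7 have dimension of order $T$, and we do not determine the rates in fixed dimension. For the best irregular placement of $k$ checkpoints, a gap remains between $(kT)^{-2/3}$ and $k^{-1/3}T^{-2/3}$. All results are worst-case statements, and we report no experiments.

## Appendix A. Proof of the Basic Properties

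### A.1 Proof of Lemma 1

A convex 1-smooth function satisfies the standard inequality
$$F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle+\tfrac12\|\nabla F(y)-\nabla F(x)\|^2 .$$
Taking $x=m_t+g_t$ and $y=m_r+g_r$ and expanding gives (2).

Now let $\Delta=x-y$ and $G=\nabla F(x)-\nabla F(y)$. Adding the inequality to its version with $x,y$ exchanged gives $\langle G,\Delta\rangle\ge\|G\|^2$. Hence
$$\|\Delta-\alpha G\|^2\le\|\Delta\|^2+\alpha\varepsilon\|G\|^2\le(1+\alpha\varepsilon)\|\Delta\|^2=q^2\|\Delta\|^2 .\qquad\blacksquare$$

### A.2 Proof of Lemma 2

Define
$$h(y)=\max\Big\{\ell(y),\ \max_t\big[h_t+\langle g_t,y-m_t\rangle\big]\Big\},\qquad F(x)=\min_y\Big\{h(y)+\tfrac12\|x-y\|^2\Big\}.$$
The index $\star$ gives $h\ge0$. The hypotheses give $h(m_t)=h_t$, and therefore $g_t\in\partial h(m_t)$. In particular $h(0)=0$, so $\min F=F(0)=0$.

The Moreau envelope $F$ is convex and 1-smooth, with $\nabla F(x)=x-\operatorname{prox}_h(x)$ (Moreau, 1965). Since $g_t\in\partial h(m_t)$, we have $\operatorname{prox}_h(m_t+g_t)=m_t$, which gives the required gradients. Finally, $h\ge\ell$, and the envelope of $\ell$ is $\ell-\frac12\|u\|^2$. $\blacksquare$

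## Appendix B. Proof of the Upper Bounds

### B.1 Proof of Proposition 3

For $t<T$, Assumption 2 gives $\|g_t\|\le2/\alpha$. Let $z_t=(w_t+w_{t+1})/2$, so that $m_t=z_t+\frac\varepsilon2g_t$. Taking $r=\star$ in (2) gives
$$0\le2\alpha h_t\le\|w_t\|^2-\|w_{t+1}\|^2+2\varepsilon . \tag{5}$$

Write $\delta_n(r)=\|w_{r+n}-w_r\|^2$. Let $n\ge1$ and $s=r+n<T$. For every $y$,
$$2\alpha\langle g_s,z_s-y\rangle=\|w_s-y\|^2-\|w_{s+1}-y\|^2 .$$
Adding this identity for $y=w_r$ and $y=w_{r+1}$ yields
$$4\alpha\langle g_s,z_s-z_r\rangle=\delta_n(r)-\delta_{n+1}(r)+\delta_{n-1}(r+1)-\delta_n(r+1).$$
On the other hand, (2) and $h_s\ge0$ give
$$-h_r\le\langle g_s,z_s-z_r\rangle+\tfrac\varepsilon2\langle g_s,g_s-g_r\rangle\le\langle g_s,z_s-z_r\rangle+4\varepsilon/\alpha^2 .$$
Multiply by $4\alpha$ and bound $h_r$ by (5). This gives
$$\delta_{n+1}(r)\le\delta_{n-1}(r+1)+\big[\delta_n(r)-\delta_n(r+1)\big]+2\big[\|w_r\|^2-\|w_{r+1}\|^2\big]+12\varepsilon .$$

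Sum over a set $I$ of $P$ consecutive values of $r$. Both brackets telescope. Since $\delta_n\le4$ and $\|w_r\|\le1$,
$$\sum_{r\in I}\delta_{n+1}(r)\le\sum_{r\in I+1}\delta_{n-1}(r)+6+12\varepsilon P. \tag{6}$$

Take $P=\lceil\tau/4\rceil$ and $I=\{t-P+1,\dots,t\}$. These indices are nonnegative because $P-1<\tau/4\le t$. Apply (6) successively with $n=j-1,j-3,\dots,1$, shifting $I$ each time. No iterate beyond $w_{t+j}$ is used. As $\delta_0=0$, we obtain
$$\sum_{r\in I}\delta_j(r)\le3j(1+2\varepsilon P).$$
By Lemma 1, $\delta_j(t)\le q^{2(P-1)}\delta_j(r)\le\sqrt e\,\delta_j(r)$ for every $r\in I$. Therefore
$$\delta_j(t)\le3\sqrt e\,j\,(1/P+2\varepsilon)\le18\sqrt e\,j/\tau\le30j/\tau .\qquad\blacksquare$$

### B.2 Proof of Proposition 4

Smoothness at $w_t$ gives $F(m_t+v)\le h_t+\frac12\|v\|^2$ for every $v$. Let $\bar m$ and $\bar h$ be the means of $m_t$ and $h_t$ over $T-J\le t<T$. Taking $v=y-\bar m$ and using convexity,
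$$F(y)\le\bar h+\tfrac12\|y-\bar m\|^2\le\bar h+\|\bar m-\bar w_T^{J,1}\|^2+\|y-\bar w_T^{J,1}\|^2 .$$

We have $\|w_{T-J}\|^2-\|w_T\|^2\le2\|w_{T-J}-w_T\|$. Summing (5) and applying Proposition 3 therefore gives
$$\bar h\le\frac{\|w_{T-J}-w_T\|}{\alpha J}+\frac\varepsilon\alpha\le\frac3{\sqrt{J\tau}}+\frac1{2\tau}.$$
Also $m_t=w_{t+1}+qg_t$, so
$$\bar m-\bar w_T^{J,1}=\frac q{\alpha J}(w_{T-J}-w_T).$$
Since $q/\alpha\le2/3$ and $J\ge2$, this vector has squared norm at most $7/\tau$. Combining the estimates proves the claim. $\blacksquare$

### B.3 Proof of the upper bound in Theorem 5

We always have $F(\bar w_T^{k,d})\le\frac12\|\bar w_T^{k,d}\|^2\le\frac12$. This settles even $d$ and $k=1$. Now let $d$ be odd and $k$ even, and put $K=kd$.

**Case $K\ge\tau^{1/3}$.** Take $J=K$, and split $(T-K,T]$ into blocks of $2d$ consecutive times. Each block contains one even and one odd checkpoint. In $\bar w_T^{K,1}$, replace every iterate by the checkpoint of the same parity in its block. The result is $\bar w_T^{k,d}$, so Proposition 3 gives
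$$\|\bar w_T^{k,d}-\bar w_T^{J,1}\|^2\le60d/\tau .$$

**Case $K<\tau^{1/3}$.** Take $J$ to be the least even integer that is at least $\tau^{1/3}$. Since $\tau^{1/3}>2$, we have $J\le2\tau^{1/3}\le T/2$. Both averages are supported in $(T-J,T]$ and give weight $1/2$ to each parity. Their difference is thus a convex combination of differences of iterates of equal parity, and
$$\|\bar w_T^{k,d}-\bar w_T^{J,1}\|^2\le30J/\tau\le60\tau^{-2/3}.$$

In both cases, Proposition 4 gives $F(\bar w_T^{k,d})\lesssim d/\tau+\Phi(kd)$.

For odd $k\ge3$, use the value of $J$ chosen for $k-1$. We have $\|\bar w_T^{k,d}-\bar w_T^{k-1,d}\|\le2/k$ and $\Phi((k-1)d)\le2\Phi(kd)$. Proposition 4 then gives the same bound with an additional $O(k^{-2})$. $\blacksquare$

## Appendix C. Proof of the Lower Bounds

### C.1 Proof of Proposition 7

Let $a=\min\{0,N-T\}$. We define triples $(g_t,m_t,h_t)$ for $a\le t\le N$ and put $x_t=m_t+g_t$. There is one large coordinate, labelled $\circ$, and one small coordinate for each $i\in\{a,\dots,N-1\}$.

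**The large oscillation.** Put $\mu_t=0$ for $t<0$ and $\mu_t=\varepsilon/2+\psi_t$ for $t\ge0$. Define $\gamma_t$, forwards and backwards in time, by
$$\gamma_0=1,\qquad\gamma_{t+1}=q\gamma_t-\mu_t-\mu_{t+1}.$$
For $t<0$ this gives $0<\gamma_t=q^t(1+\varepsilon/2)\le q^{t+1}\le1$. For $t\ge0$ it gives
$$1-\gamma_{t+1}=q(1-\gamma_t)+\psi_t+\psi_{t+1}.$$
Hence $\gamma_t$ is nonincreasing on $[0,N]$. Since $q^N\le e^4$, we also have $1-\gamma_N\le2e^4\Sigma\le1/2$. Set
$$g_t^\circ=(-1)^t\gamma_t,\qquad m_t^\circ=(-1)^t\mu_t,\qquad h_t=\gamma_t\mu_t .$$

**The small oscillations.** Let $\Gamma_t=\gamma_{\max\{t,0\}}$ and $M=\max_t\mu_t$. Define
$$\kappa_i=\frac1\tau+4M(\Gamma_i+\Gamma_{i+1}-2\Gamma_N),\qquad b_i=\sqrt{q^i\kappa_i}.$$
The sequence $\kappa_i$ is nonincreasing. By (3),
$$M(1-\gamma_N)\le2e^4\Sigma\,(\varepsilon/2+\max_t\psi_t)\lesssim1/\tau,$$
so $1/\tau\le\kappa_i\lesssim1/\tau$. Set
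$$g_t^i=b_i(-q)^{t-i-1}\mathbf 1\{t\le i\},\qquad m_t^i=b_i\mathbf 1\{t>i\}.$$
Thus coordinate $i$ oscillates until time $i+1$ and then stays at $b_i$.

Substitution shows that every coordinate satisfies (1). The run is bounded, because $|x_t^\circ|\le2$, $|x_t^i|\le b_i$, and
$$\sum_ib_i^2\lesssim\frac1\tau\Big(\sum_{i=a}^{-1}q^i+Nq^N\Big)\le\frac{\tau+4e^4\tau}{\tau}\lesssim1 .$$

**Verification of (2).** We have $\langle g_t,m_t\rangle=h_t\ge0$, which settles the pairs involving $\star$. For the other pairs, the right side of (2) minus the left side equals
$$h_r-\langle g_t,m_r\rangle=\mu_r\big(\gamma_r-(-1)^{t-r}\gamma_t\big)+Z,\qquad Z=q^{t-1}\sum_{t\le i<r}(-1)^{i-t}\kappa_i .$$
Since $\kappa_i$ is positive and nonincreasing, $Z\ge0$.

The first term can be negative only if $r\ge0$, $r-t$ is even and $\gamma_t>\gamma_r$. These conditions force $t<r$. Pairing consecutive terms of $Z$ and using $q\le2$ then gives
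$$Z=4Mq^{t-1}(\Gamma_t-\Gamma_r)\ge\mu_r\,q^{t+1}(\Gamma_t-\Gamma_r).$$
It remains to check that $\gamma_t-\gamma_r\le q^{t+1}(\Gamma_t-\Gamma_r)$. This is immediate for $t\ge0$. For $t<0$ it follows from
$$\gamma_t-\gamma_r\le\gamma_t(1-\gamma_r)\le q^{t+1}(1-\gamma_r).$$

**The linear minorant.** Let $\ell(y)=\langle u,y\rangle$, where $u_i=(\psi_{i+1}-\psi_i)/(2b_i)$ for $0\le i<N$ and all other entries are zero. Then $\ell(m_t)=0$ for $t<0$, and $\ell(m_t)=\psi_t/2\le h_t$ for $t\ge0$. Since $b_i^2\ge1/\tau$ for $i\ge0$, we have $\frac12\|u\|^2\le V$.

Lemma 2 now supplies $F$, and (1) shows that $(x_t)$ is a run of GD on $F$. Formula (4) is the identity $\ell(x_t)=\ell(m_t)+\ell(g_t)$. $\blacksquare$

### C.2 Proof of Theorem 8

In both parts we apply Proposition 7 and set $w_s=x_{N-T+s}$.

**Part (a).** Let $j=\max\{K,\lceil\tau^{1/3}\rceil\}$, so that $j\le2\tau$. Take
$$N=2j,\qquad H=\frac{\eta}{6\sqrt{j\tau}},\qquad\psi_t=H\min\{t/j,1\}.$$
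The bound $\Sigma\le2jH$ gives (3). Since $j^3\ge\tau$, we have $V=\tau H^2/(8j)\le H/8$.

By (4), $\ell(x_t)=H/2$ for $t\ge j$, which includes the last $K$ iterates. Hence $F\ge3H/8\gtrsim\Phi(K)$ on their affine hull.

**Part (b).** Here $q=1$ and $\tau=T$. Take $N=4T$, an even integer $j\in[(kT)^{1/3},2(kT)^{1/3}]$, and $H=\frac\eta6(kT)^{-2/3}$. Let $S'$ be the set of even integers within distance 1 of $3T+S$. For even $t$ put
$$\psi_t=H\max\{0,\,1-\operatorname{dist}(t,S')/j\},$$
and for odd $t$ put $\psi_t=(\psi_{t-1}+\psi_{t+1})/2$. Since $j\le2T\le3T-1$, we have $\psi_0=0$.

The profile vanishes at distance greater than $j$ from $3T+S$. It therefore has at most $3kj$ nonzero values and at most $3kj$ nonzero increments. Each increment has size at most $H/j$. Thus
$$\Sigma\le3kjH\le\eta(k^2/T)^{1/3}\le\eta,\qquad\Sigma H\le\frac1T,\qquad V\le\frac{3kTH^2}{8j}\le\frac H8 .$$

In (4), the terms $i=2l$ and $i=2l+1$ cancel. If $t\in3T+S$ is odd, the one unpaired term vanishes, because $\psi_t=\psi_{t+1}=H$. So $\ell(x_t)=H/2$ at every checkpoint, and $F\ge3H/8$ on their affine hull. $\blacksquare$

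### C.3 Proof of the lower bound in Theorem 5

It suffices to obtain each term of the formula separately.

**Parity.** The loss $F(y)=y^2/\alpha$ is 1-smooth and has the run $w_t=(-1)^t$. The average has modulus 1 if $d$ is even, and modulus $1/k$ if $d$ and $k$ are both odd. This gives the bounds $\Omega(1)$ and $\Omega(k^{-2})$.

**The term $\min\{1,d/\tau\}$ for odd $d\ge3$.** Put
$$R^2=\tfrac15\min\{1,d/\tau\},\quad\omega=\pi/d,\quad\theta_t=\omega(t-T),\quad s_t=(-1)^{T-t},$$
and consider the bounded sequence
$$w_t=\big(R\sin\theta_t,\ s_tR\cos\theta_t,\ s_t(2-t/T)\big).$$
For $t<T$ define
$$g_t=\frac{w_t-w_{t+1}}\alpha,\quad z_t=\frac{w_t+w_{t+1}}2,\quad m_t=z_t+\tfrac\varepsilon2g_t,\quad h_t=\tfrac\varepsilon4\|g_t\|^2 .$$
With $z_\star=0$, condition (2) becomes
$$\langle g_t,z_t-z_r\rangle+\tfrac\varepsilon4\|g_t-g_r\|^2\ge0. \tag{7}$$

Write $\phi_t=\theta_t+\omega/2$, $\sigma=\sin(\omega/2)$, $\chi=\cos(\omega/2)$ and $v_t=2-(t+\frac12)/T\ge1$. Then
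$$z_t=\Big(R\chi\sin\phi_t,\ s_tR\sigma\sin\phi_t,\ \frac{s_t}{2T}\Big),\qquad\frac\alpha2g_t=\big(-R\sigma\cos\phi_t,\ s_tR\chi\cos\phi_t,\ s_tv_t\big),$$
and so
$$\frac\alpha2\langle g_t,z_r\rangle=R^2\chi\sigma(s_ts_r-1)\cos\phi_t\sin\phi_r+\frac{s_ts_rv_t}{2T}.$$
This proves (7) when $s_t=s_r$ or when one index is $\star$. When $s_t=-s_r$, the third coordinate gives $\|g_t-g_r\|\ge4/\alpha$. The left side of (7), multiplied by $\alpha/2$, is then at least
$$\frac1T-R^2\sin\omega+\frac{2\varepsilon}\alpha\ge\frac2{3\tau}-\frac\pi{5\tau}>0 .$$

Since $\sigma\le1/2$ and $\varepsilon/\alpha\le1/3$, the second coordinate of $m_t$ has modulus at most $R\sqrt{1/4+1/9}\le2R/3$. Lemma 2 therefore applies with $\ell(y)=\frac R3(y_2-\frac{2R}3)$. Because $d$ is odd, every checkpoint $w_{T-id}$ has second coordinate $R$. Hence
$$F(\bar w_T^{k,d})\ge R^2/9-R^2/18\gtrsim\min\{1,d/\tau\}.$$

**The term $1/\tau$ for $d=1$.** If $k\le\tau$, use Theorem 8(a) and $\Phi(k)\ge1/\tau$.

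If $k>\tau$, then $\tau=1/\varepsilon$. Put $\nu=2\varepsilon/\alpha^2$ and
$$g_t=\big((-1)^t\,2/\alpha,\,0\big),\quad m_t=\big((-1)^t\varepsilon/\alpha,\,1\big),\quad h_t=\nu,\quad\ell(y)=\nu y_2 .$$
These data satisfy (1). They satisfy (2) because $\langle g_t,m_r\rangle=(-1)^{t-r}\nu$. Lemma 2 gives a loss with run $w_t=((-1)^t,1)$ and
$$F(\bar w_T^{k,1})\ge\nu-\nu^2/2\ge\varepsilon/9 .$$

**The term $\Phi(kd)$.** If $kd\le\tau$, apply Theorem 8(a) with $K=kd$. Otherwise $\Phi(kd)\le1/\tau$, which the previous cases cover. $\blacksquare$

## Appendix D. Proof of the Corollaries

### D.1 Proof of Corollary 6

Let $d_\ast=(\tau/k)^{1/3}$ and $B=k^{-1/3}\tau^{-2/3}\le1$. If $d\ge d_\ast$, then $d/\tau\ge B$. If $d\le d_\ast$, then $\Phi(kd)\ge B$. Theorem 5 thus gives $\mathcal E(k,d)\gtrsim B$ for every admissible $d$.

The largest odd $d\le d_\ast$ satisfies $d\ge d_\ast/3$ and $kd\le k^{2/3}\tau^{1/3}\le\tau/2$. For this $d$, both $d/\tau$ and $\Phi(kd)$ are $O(B)$. $\blacksquare$

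### D.2 Proof of Corollary 9

Normalize so that $\lambda=D=1$, $w^\star=0$ and $h(0)=0$. The iteration is GD with $\varepsilon=0$ on the Moreau envelope of $h$, and $h_t=h(m_t)$. Apply (5) at times $T$ and $T+1$, and Proposition 3 with horizon $T+2$. This gives
$$4h(m_T)\le\|w_T\|^2-\|w_{T+2}\|^2\le2\sqrt{60/T}.$$

For the lower bound, apply Proposition 7 with $N=1$ and $\psi_1=\eta/\sqrt T$, and let $h$ be the resulting function from Appendix A.2. At the proximal point of the last iterate its value is $\gamma_1\psi_1\ge\eta/(2\sqrt T)$. Rescaling by the absolute bound on the radius completes the proof. $\blacksquare$
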